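# Irrelevant Variables Change Bayesian Estimates of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Bayesian posterior of a causal effect changes when independent noise variables are added to the data. We study exact averaging over linear Gaussian DAGs of bounded in-degree, with a fixed system of interest, $d$ noise variables and $n\ge d$ observations. Under the uniform graph prior there is a sharp threshold at an explicit multiple of $d^2\ln d$ observations. For the score and in-degree bound of the BIDA method, it is $n\approx1.012\,d^2\ln d$. Above the threshold the noise has no effect in the limit. At any smaller multiple of $d^2\ln d$ the posterior still finds the correct Markov equivalence class, but it reweights the members of the class, and we determine the weights exactly. The true effect in a chain of $m$ variables can then receive probability exponentially small in $m$, instead of $1/m$. For all $n=o(d^2\ln d)$, one cycle in the skeleton of the system makes the posterior asymptotically certain that the system causes any given noise variable. A sparsity prior removes these phenomena.

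## Introduction

Observational studies often record many variables that are unrelated to the question at hand. Ideally, their inclusion should not alter our conclusions. In this article, we determine when it does for Bayesian estimates of causal effects and ancestor relations.

Pensar et al. (2020) introduced BIDA, which obtains the posterior of a linear causal effect by averaging over all DAGs, along with an algorithm for ancestor probabilities. They noted that, for a fixed set of variables and a uniform prior, the effect posterior converges to the effects implied by the true equivalence class, with each member counted equally. Sampling methods have since carried such averaging to many more variables (Viinikka et al. 2020), so it matters whether this limit survives as the dimension grows.

Uniform model priors are known to admit false edges in high dimensions (Carvalho and Scott 2009). In regression, BIC-type selection can fail once the number of covariates exceeds roughly $\sqrt n$ (Chen and Chen 2008; Johnson and Rossell 2012). For DAGs, sparsity priors perform better empirically (Eggeling et al. 2019) and give selection consistency (Cao, Khare, and Ghosh 2019; Zhou and Chang 2023). These results concern recovery of the graph and do not settle our question. Adjusting for an independent variable does not bias a regression coefficient, so false edges to noise might be harmless for causal effects. Moreover, the posterior is exactly score equivalent, unlike those based on node orders (Friedman and Koller 2003).

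We show that the false edges are harmless only up to a sharp threshold. Beyond it, they interact with the true edges through the acyclicity constraint and favor some orientations over others. We compute the resulting limit for every true DAG. To our knowledge, neither the threshold nor the reweighting has been described before.

The closest probabilistic results involve no data. Random digraphs have a phase transition for acyclicity at mean degree one (Dovgal et al. 2024), and ancestry has been analyzed in random DAGs with a given node order (Janson 2024; Burghart 2026). A posterior has no given order, and its edge weights are random, dependent and heavy-tailed. Most of our proof deals with these difficulties.

## Preliminaries

The node set is $V=C\cup N$. The *core* $C$ has a fixed number $m$ of variables. Their law is a fixed nonsingular zero-mean Gaussian, Markov and faithful to a DAG $G^*$ with equivalence class $[G^*]$. The *noise* $N$ consists of $d$ standard Gaussian variables, independent of each other and of the core. The data $D$ comprise $n\ge d$ independent observations.

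Fix $K\ge2$. All DAGs, including $G^*$, have in-degree at most $K$. We write $G$ for DAGs on $C$ and $H$ for DAGs on $V$. The parent set of $v$ is $H_v$, and $H[C]$ is the subgraph induced on the core. The posterior is

$$p(H\mid D)\propto w(H)=\prod_{v\in V}w_v(H_v),\qquad w_v(S)=c_{|S|}\,(1-R^2_{v|S})^{-n'/2}. \tag{1}$$

Here $R^2_{v|S}$ is the uncentered squared sample multiple correlation, $n'=n+O(1)$, and

$$c_0=b_0=1,\qquad c_k=(1+o(1))\,b_k\,(\kappa/\sqrt n)^k,$$

with fixed $b_k>0$. The factor $\kappa\in[1/d,1]$ is the prior weight of an edge, so $\kappa=1$ is the uniform prior. BIC has $b_k=1$. The fractional marginal likelihood used in BIDA (Consonni and La Rocca 2012; see Leppä-aho et al. 2017 for the formula) has

$$c_k=\kappa^k\,\frac{\Gamma(\frac{n+k}2)\,\Gamma(\frac12)}{\Gamma(\frac n2)\,\Gamma(\frac{k+1}2)}\,n^{-k},\qquad b_k=\frac{\sqrt\pi\;2^{-k/2}}{\Gamma(\frac{k+1}2)}.$$

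The BIDA posterior of the effect of $i$ on $j$ is

$$f(\theta_{ij}\mid D)=\sum_S f(\theta_{ij}\mid D,S)\,p(H_i=S\mid D). \tag{2}$$

The component for $S$ is a point mass at zero if $j\in S$. Otherwise it is the posterior of the coefficient of $i$ in a conjugate regression of $j$ on $\{i\}\cup S$, with fixed hyperparameters. We write $\theta_{ij}(G)$ for the corresponding population value when $S=G_i$.

For nonempty $I\subseteq C$, we write $I\rightsquigarrow v$ if some node of $I$ is an ancestor of $v$. Let $M_I$ be the fraction of noise nodes with no ancestor in $I$. In the true graph $M_I=1$. By exchangeability, for each $v\in N$,

$$\mathbb E\,p(I\rightsquigarrow v\mid D)=1-\int_0^1\mathbb E\,p(M_I\ge y\mid D)\,dy. \tag{3}$$

Limits are taken as $d\to\infty$, and in probability when they involve data. "Whp" means with probability tending to one, and $B$ denotes a constant that may change between occurrences.

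## The Posterior with Irrelevant Variables

### The Limit

Put $L=\ln d$ and $\mu=2\sqrt{L/\pi}$, and assume that the limit

$$\lambda=\lim\frac{\kappa\mu d}{\sqrt n}\in[0,\infty]$$

exists. Let $\lambda_c$ be the positive root of

$$\sum_{k=2}^K(k-1)\,b_k\,\frac{\lambda_c^k}{k!}=1. \tag{4}$$

For $0<\lambda<\infty$, define

$$\phi(x)=\sum_{k=0}^Kb_k\frac{(\lambda x)^k}{k!},\qquad x^*=\min\Big\{1,\frac{\lambda_c}\lambda\Big\},\qquad \rho(x)=\begin{cases}\phi(x^*)/x^*&0\le x\le x^*,\\ \phi'(x)&x^*<x\le1.\end{cases}$$

By (4), $x^*$ minimizes $\phi(x)/x$ on $(0,1]$, and $\rho$ is continuous and nondecreasing. For $\lambda=\infty$, put $\phi(x)=x^K$, $x^*=0$ and $\rho=\phi'$.

Let $d\phi^{(k)}$ be the measure on $[0,1]$ that gives $[0,x]$ the mass $\phi^{(k)}(x)$, the $k$th derivative of $\phi$. It may have an atom at zero. For a core DAG $G$, set

$$\Psi(G)=\int_{[0,1]^C}\prod_{i\in C}\frac{d\phi^{(|G_i|)}(x_i)}{\rho(\tau_i)},\qquad \tau_i=\max\{x_j: j=i\text{ or }j\rightsquigarrow i\text{ in }G\}. \tag{5}$$

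Define $\Psi_{I,y}(G)$ likewise, but replace $x_j$ by $\max\{x_j,y\}$ for all $j\in I$ when forming the $\tau_i$. Without the argument $G$, the symbols $\Psi$ and $\Psi_{I,y}$ denote sums over $[G^*]$.

**Theorem 1.** *(a) Let $0<\lambda<\infty$. For all $G\in[G^*]$, nonempty $I\subseteq C$ and $0\le y<1$,*

$$p(H[C]=G,\ M_I\ge y\mid D)\to\Psi_{I,y}(G)/\Psi .$$

*In particular, the posterior of $H[C]$ tends to $P_\lambda(G)=\Psi(G)/\Psi$ on $[G^*]$. For distinct $i,j\in C$, the posterior (2) converges weakly to the law of $\theta_{ij}(G)$ under $P_\lambda$.*

*(b) Let $\lambda=\infty$. For all $0<y'<y<1$,*

$$p(M_C\ge y\mid M_C\ge y',D)\to\Psi_{C,y}/\Psi_{C,y'} .$$

Informally, $x_i$ is the relative position of the last noise parent of $i$, and $\tau_i$ is the earliest position available to $i$. An early node can serve as a false parent of more noise nodes, and $1/\rho(\tau_i)$ is its reward for that.

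### Consequences

**Theorem 2.** *Let $v$ be a noise node.*

*(a) If $0\le\lambda\le\lambda_c$, then $p(C\rightsquigarrow v\mid D)\to0$ and the posterior of $H[C]$ tends to the uniform distribution on $[G^*]$. The effect posteriors within the core have the same limits as without noise.*

*(b) If $\lambda_c<\lambda\le\infty$, then $\liminf\mathbb E\,p(C\rightsquigarrow v\mid D)>0$.*

*(c) If $\lambda_c<\lambda<\infty$, then $P_\lambda$ is nonuniform already for $G^*=1\to2\to3$.*

Under the uniform prior, the threshold is $n=4d^2\ln d/(\pi\lambda_c^2)$. The fractional marginal likelihood with $K=6$, as used by Pensar et al., gives $\lambda_c\approx1.1217$ and thus $n\approx1.012\,d^2\ln d$. The prior $\kappa=1/d$ gives $\lambda=0$ for every $n\ge d$.

The distortion becomes severe for large $\lambda$.

**Theorem 3.** *Let $v$ be a noise node.*

*(a) If $\lambda=\infty$ and the skeleton of $G^*$ contains a cycle, then $p(C\rightsquigarrow v\mid D)\to1$.*

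*(b) For $0<\lambda<\infty$ and $i\in C$, let $\alpha_i(\lambda)=\lim_{d}\mathbb E\,p(i\rightsquigarrow v\mid D)$. Then $\alpha_i(\lambda)\to1$ as $\lambda\to\infty$ if and only if the component of $i$ in the skeleton contains a cycle.*

*(c) If $G^*=1\to2\to\dots\to m$, then*

$$\lim_{\lambda\to\infty}P_\lambda(G^*)=\frac{2(K-1)K^{m-1}}{(2K-1)^m-1}.$$

In part (c), every other member of the class has $\theta_{12}=0$. Hence $P_\lambda(G^*)$ is the limiting posterior mass at the true effect of 1 on 2 (Table 1).

| Chain length $m$ | 3 | 5 | 10 | 20 |
|---|---|---|---|---|
| No noise, or $\lambda\le\lambda_c$ | 0.333 | 0.200 | 0.100 | 0.050 |
| $\lambda\to\infty$, $K=6$ | 0.271 | 0.080 | 0.0039 | 0.000009 |

Table 1: Limiting posterior mass at the true value of $\theta_{12}$.

## Derivation of the Limit—Proof of Theorem 1

Call an edge between $C$ and $N$ a *cross edge*. We first replace the data-dependent factors of cross edges by constants and compute the weight of inserting the core into the noise graph. We then show that restoring those factors changes nothing. The plan follows the cavity and interpolation methods of statistical physics (Mézard and Montanari 2009).

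Throughout this section $\lambda>0$. We study the event

$$\mathcal E=\{H:H[C]=G,\ M_I\ge y\}$$

for an arbitrary core DAG $G$ and $y<1$. If $\lambda<\infty$, put $y_0=0$. If $\lambda=\infty$, we require $I=C$ and $y>0$, and put $y_0=y$.

### Activation Rules

A *rule* for node $v$ accepts some sets of other nodes, and it accepts every superset of a set that it accepts. Given one rule per node, start with no active nodes and repeatedly activate any node whose rule accepts the active set. The final set does not depend on the schedule. The rules are *complete* if all nodes become active. Let $U_I$ be the final set when the nodes of $I$ are never activated, and write $U_v=U_{\{v\}}$.

Give each node a measure on rules, and take the product measure. The *capacity* $h_v(U)<\infty$ is the measure of the rules of $v$ that accept $U$. Two examples will be used.

- A *parent rule* with set $S$ accepts $U$ when $S\subseteq U$. Parent rules are complete exactly when they form a DAG. Then $U_I$ consists of the nodes outside $I$ with no ancestor in $I$. The capacities are the zeta transforms used by Pensar et al.
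- A *threshold rule* accepts $U$ when $\omega_v\le h_v(U)$, where $\omega_v$ has Lebesgue measure on $(0,\infty)$. This realizes any monotone capacity.

The next lemma adapts the equivalence of triggering and threshold models (Kempe, Kleinberg, and Tardos 2003).

**Lemma 4.** *(i) The measure of the event that the rules are complete and $U_I=U$ depends only on the capacities. (ii) Given completeness and the other rules, the rule of $v$ follows its own measure, restricted to the rules accepting $U_v$ and normalized.*

*Proof.* (i) Activate in parallel rounds, withholding $I$ until the process stalls. A prescribed sequence of active sets occurs exactly when each node accepts the set $U'$ that activates it and rejects the last set $U''$ offered to it earlier, if any. This event has measure $\prod_v(h_v(U')-h_v(U''))$, where a missing term is zero.

(ii) The set $U_v$ is determined by the other rules. Completeness means that $v$ accepts $U_v$ and that the process started from $U_v\cup\{v\}$ activates everything. The latter does not involve the rule of $v$. ∎

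For a linear order $\sigma$ of $N$, let $\sigma_v$ be the set of predecessors of $v$.

**Lemma 5.** *Consider rule systems on $N$ with positive capacities, conditioned on completeness, and let $v$ be a uniformly random node. Suppose that*

$$\max_\sigma\sum_{u\in N}\Big|\ln h_u(\sigma_u)-\ln\phi\Big(\frac{|\sigma_u|+1}d\Big)\Big|=o(d) \tag{6}$$

*and that $h_v(U_v)-\phi(|U_v|/d)\to0$ in probability. Then $|U_v|/d$ converges in law to a variable $M$ with density $\phi\rho'/\rho^2$ on $(0,1)$ and an atom of mass $\phi(1)/\rho(1)$ at 1.*

*Proof.* By Lemma 4 we may use threshold rules. Then $\omega$ is uniform on

$$\Omega=\bigcup_\sigma\prod_u\,(0,h_u(\sigma_u)].$$

Let $\Omega_\phi$ be the set of positive vectors whose order statistics satisfy $\omega_{(t)}\le\phi(t/d)$ for all $t$. (Such regions underlie generalized parking functions; see Stanley and Pitman 2002.) Both sets are closed under decreasing coordinates.

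*A covering device.* Let $\delta\to0$ sufficiently slowly, and let $\mathcal S$ consist of the vectors $\mathbf s\in\{\delta,2\delta,\dots\}^N$ with sum at most $(\delta+\delta^2)d$. Then $|\mathcal S|\le\binom{d+\lfloor\delta d\rfloor}{d}=e^{o(d)}$. Each coordinatewise scaling $\omega\mapsto e^{-\mathbf s}\omega$ changes volume by a factor $e^{o(d)}$. By rounding up,

$$\sum_u\ln^+(\omega_u/\omega_u')\le\delta^2d\quad\Longrightarrow\quad e^{-\mathbf s}\omega\le\omega'\ \text{ for some }\mathbf s\in\mathcal S. \tag{7}$$

*A lower bound on the volume.* Let $\Phi(x)=\int_0^x\rho$. Then $\Phi\le\phi$, with equality on $[x^*,1]$. Let $\nu$ be the density of $\Phi(\xi)$, where $\xi$ is uniform on $[0,1]$. It is nonincreasing, satisfies $\nu(\phi(x))=1/\rho(x)$, and has finite entropy $\mathcal H=\int_0^1\ln\rho$.

Draw $\omega_u=\Phi(\xi_u)$ independently, and let $\Delta=\max_t|\xi_{(t)}-t/d|$, which tends to zero. Since $\phi$ has degree $K$ and nonnegative coefficients, whp

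$$\sum_t\ln^+\frac{\omega_{(t)}}{\phi(t/d)}\le K\sum_t\ln\Big(1+\frac{\Delta d}t\Big)=o(d).$$

Also $\prod_u\nu(\omega_u)\le e^{-d\mathcal H+o(d)}$ whp. The vectors with both properties therefore have volume at least $e^{d\mathcal H-o(d)}$. By (6) and (7), each is scaled into $\Omega$ by some $\mathbf s$. Hence $\operatorname{vol}\Omega\ge e^{d\mathcal H-o(d)}$.

*The law of a threshold.* Let $g$ be bounded and Lipschitz in the logarithm of its argument, and fix $\varepsilon>0$. Consider the points of $\Omega$ at which $d^{-1}\sum_ug(\omega_u)$ differs from $\int g\nu$ by more than $2\varepsilon$. By (6) and (7), each is scaled to a point of $\Omega_\phi$ at which the difference exceeds $\varepsilon$. On $\Omega_\phi$,

$$\prod_u\nu(\omega_u)\ge\prod_t1/\rho(t/d)=e^{-d\mathcal H-o(d)}.$$

Hoeffding's inequality under this product density shows that the points considered have volume at most $e^{d\mathcal H-cd}$ for some $c>0$. They form a vanishing fraction of $\Omega$, so $\omega_v$ converges in law to $\nu$.

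*The law of $|U_v|$.* By Lemma 4(ii), $\omega_v=\xi\,h_v(U_v)$ with an independent uniform $\xi$. Thus, for any subsequential limit $M$ of $|U_v|/d$, the product $\xi\phi(M)$ has density $\nu$. Evaluating this density at $\phi(x)$ gives

$$\mathbb E[\,1/\phi(M);\ M>x\,]=1/\rho(x),\qquad0<x<1 .$$

This determines the stated measure on $(0,1]$. Its total mass is one, because $x-\phi/\rho$ vanishes at $x^*$ and has derivative $\phi\rho'/\rho^2$ on $(x^*,1)$. ∎

### The Local Weights

Divide all local weights by $\chi$, where $\chi=1$ if $\lambda<\infty$ and $\chi=c_K(\mu d)^K/K!$ otherwise. Put $\gamma_k=c_k(\mu d)^k/\chi$ for $k\le K$, and $\gamma_k=0$ for $k>K$. Then $\gamma_k\to\phi^{(k)}(0)$.

Let $X_v$ be the data column of $v$, and let $e_v=X_v/\|X_v\|$. For noise nodes $u\ne v$, put

$$z_{uv}=\langle e_u,X_v\rangle,\qquad q_{uv}=\frac{\exp(z_{uv}^2/2)}{\mu d}.$$

Write the core columns as $X_i=Y\beta_i$, with fixed $\beta_i\in\mathbb R^m$ and a standard Gaussian $n\times m$ matrix $Y$. Put $\zeta_v=Y^\top e_v$. Given the noise data, the $\zeta_v$ are jointly Gaussian with $\operatorname{Cov}(\zeta_u,\zeta_v)=\langle e_u,e_v\rangle \mathrm{Id}$.

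For $A\subseteq C$, let $\Pi_A$ project onto the span of $(\beta_j)_{j\in A}$. For $i\notin A$, let $f_{i,A}$ be the unit vector along $\beta_i-\Pi_A\beta_i$. These unit vectors form a finite set $\mathcal F$.

Gaussian tail bounds show that, whp, all $z_{uv}$ and $\zeta_v$ are $O(\sqrt L)$, while $Y^\top Y/n-\mathrm{Id}$ and all $\|X_v\|^2/n-1$, $v\in N$, are $O(\sqrt{L/n})$. Let $\mathbf R$ be the Gram matrix of the normalized columns, and put $\epsilon=L^{3/2}/\sqrt n$. Taking a Schur complement and expanding the log determinant to second order gives

$$-n'\ln\frac{\det\mathbf R_{A\cup S}}{\det\mathbf R_A}=\sum_{\{u,v\}\subseteq S}z_{uv}^2+\sum_{v\in S}\|\Pi_A\zeta_v\|^2+O(\epsilon), \tag{8}$$

uniformly over $A\subseteq C$ and $S\subseteq N$ with $|S|\le K+1$. Since $1-R^2_{v|S}=\det\mathbf R_{S\cup\{v\}}/\det\mathbf R_S$, a noise node with only noise parents has weight

$$w_v(S)=(1+O(\epsilon))\,\gamma_{|S|}\prod_{u\in S}q_{uv}. \tag{9}$$

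For $v\in N$, $i\in C$, $A\subseteq C$ and $S\subseteq N$, define the *flat weights*

$$\bar w_v(A\cup S)=w_v(S)\frac{\gamma_{|A|+|S|}}{\gamma_{|S|}}\,d^{-|A|},\qquad \bar w_i(A\cup S)=w_i(A)\frac{\gamma_{|A|+|S|}}{\gamma_{|A|}}\,d^{-|S|}.$$

By (8), a DAG with $r$ cross edges satisfies

$$w(H)=(1+O(\epsilon))^r\,\bar w(H)\prod_{e\text{ cross}}\frac{a_e}\mu,\qquad a_e=\exp\big(\langle f_e,\zeta_v\rangle^2/2\big), \tag{10}$$

where $v$ is the noise endpoint of $e$ and $f_e\in\mathcal F$. For $e=v\to i$ we have $f_e=f_{i,H_i\cap C}$. For the cross edges into $v$, the $f_e$ form a Gram–Schmidt basis of the range of $\Pi_{H_v\cap C}$.

If $Z$ is standard Gaussian and $a=\exp(Z^2/2)$, then for $t>1$,

$$\Pr(a>t)\le\frac1{t\sqrt{\pi\ln t}},\qquad\mathbb E[a;\ a\le t]=2\sqrt{\ln t/\pi}. \tag{11}$$

The truncated mean equals $\mu$ at $t=d$. At $t=T:=d/L^4$ it equals $\mu(1-O(\ln L/L))$.

### The Noise Weights Are Nearly Uniform

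For $v\in N$ and $U\subseteq N\setminus\{v\}$, let

$$g_{v,l}(U)=\sum_{S\subseteq U,\ |S|\le K}w_v(S)\,\gamma_{|S|+l}/\gamma_{|S|}.$$

**Lemma 6.** *Fix, independently of the data, $e^{O(dL)}$ families $(W_v)_{v\in N}$ with $W_v\subseteq N\setminus\{v\}$. Write $x_v=|W_v|/d$. Whp the following hold, uniformly over the families.*

1. *$g_{v,l}(U)\le(B\mu)^lg_{v,0}(U)$ whenever $|U|\ge y_0d$.*
2. *$g_{v,0}(W_v)=\phi(x_v)+o(1)$ for all but $o(d)$ nodes.*
3. *$\sum_{v:\,x_v\ge y_0}\big|g_{v,1}(W_v)/g_{v,0}(W_v)-\phi'(x_v)/\phi(x_v)\big|=o(d)$.*
4. *The capacities $g_{v,0}$ satisfy (6).*

*Proof.* Add the $d!$ predecessor families $(\sigma_v)$ to the collection. Let $\tilde q_{uv}=\min\{q_{uv},T/(\mu d)\}\le L^{-4}$.

We use two standard facts. First, an $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+t$, except with probability $2e^{-t^2/2}$ (Vershynin 2012). So the matrix of normalized noise columns has norm at most 3 whp. Second, a $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$, and it deviates from its mean by $t$ with probability at most $2e^{-t^2/(2c^2)}$ (Boucheron, Lugosi, and Massart 2013).

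Order $N$ by labels and fix $U\subseteq\{u:u<v\}$. Condition on the columns before $v$, and suppose that their normalized matrix has norm at most 3. Let $Q=\sum_{u\in U}\tilde q_{uv}$. The gradient of $\sqrt Q$ in the variables $z_{uv}$ has squared length

$$\frac1{4Q}\sum_{u\in U:\ z_{uv}^2<2\ln T}z_{uv}^2\,\tilde q_{uv}^{\,2}\le\frac1{2L^3}.$$

So $\sqrt Q$ is $\sqrt{5/L^3}$-Lipschitz in $X_v$. By (11), $\mathbb EQ=|U|/d+O(\ln L/L)$. Hence $Q=|U|/d+O(L^{-1/4})$, except with conditional probability $2\exp(-L^{5/2}/10)$.

For one family, apply this to $U=W_v\cap\{u<v\}$ while revealing the columns in order. The probability that the norm bound holds and at least $d/L$ nodes fail is at most $4^d\exp(-dL^{3/2}/10)$. This permits a union bound over the families. Repeat the argument in the reverse order. Whp, in every family, all but $2d/L$ nodes are *regular*, meaning that

$$\sum_{u\in W_v}\tilde q_{uv}=x_v+O(L^{-1/4}).$$

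Call $v$ *light* if $\sum_{u\ne v}(q_{uv}-\tilde q_{uv})\le L^{-1/4}$. By (11) at $T$ and $d$, and Markov's inequality, this fails with probability $O(L^{-1/2})$. So whp all but $dL^{-1/4}$ nodes are light.

Let $E_k$ be the $k$th elementary symmetric polynomial in $(q_{uv})_{u\in W_v}$. By (9),

$$g_{v,l}(W_v)=(1+o(1))\sum_k\gamma_{k+l}E_k.$$

For a regular and light node, these $q_{uv}$ have sum $x_v+O(L^{-1/4})$ and maximum $O(L^{-1/4})$. Thus $k!E_k=x_v^k+o(1)$, and the error is also relatively small when $x_v\ge L^{-1/8}$. So $g_{v,l}(W_v)=\phi^{(l)}(x_v)+o(1)$, which proves claim 2.

If $\lambda<\infty$, then always $g_{v,l+1}\le Bg_{v,l}$, and claims 1 and 3 follow. Suppose that $\lambda=\infty$. For any set $U$, let $Q^-$ be the sum of $(q_{uv})_{u\in U}$ without its $K$ largest terms. The corresponding polynomials satisfy $(k+1)E_{k+1}\ge Q^-E_k$ for $k<K$, so

$$g_{v,l+1}(U)\le(2K/Q^-)\,g_{v,l}(U).$$

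As every $q_{uv}\ge1/(\mu d)$, this gives claim 1. Regular nodes with $x_v\ge y_0$ have $Q^-\ge y_0/2$, so their terms in claim 3 are bounded, and the terms of light ones tend to zero. Irregular nodes contribute $O(\mu d/L)=o(d)$. This proves claim 3.

For claim 4, take $W_v=\sigma_v$. For regular and light nodes with $x_v\ge L^{-1/8}$, the term in (6) is $O(1+\ln(1/x_v))$. It is also $o(1)$ when $x_v$ is bounded away from zero. These terms therefore sum to $o(d)$.

For the remaining $O(dL^{-1/8})$ nodes, put $Q_v=\sum_{u\ne v}q_{uv}$. By (9) and $\gamma_0\ge(\mu d)^{-K}/B$,

$$\frac1B\Big(\frac{|\sigma_v|+1}{\mu d}\Big)^K\le g_{v,0}(\sigma_v)\le B(1+Q_v)^K .$$

Splitting at $a=d$ in (11) gives $\mathbb E\sqrt{Q_v}\le1+2/\sqrt\mu$. Hence $\sum_v\ln^2(1+Q_v)\le dL^{1/16}$ whp. By Cauchy–Schwarz, $\ln(1+Q_v)$ sums to $o(d)$ over the remaining nodes. So do $\ln\mu$ and $\ln(d/(|\sigma_v|+1))$, the latter because the sizes $|\sigma_v|$ are distinct. ∎

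### Inserting the Core

Let $Z_0$ be the total weight of the DAGs on $N$. With $|G|$ the number of edges, put

$$\Lambda(G)=\prod_{i\in C}\frac{w_i(G_i)}{\gamma_{|G_i|}}=(\mu d)^{-|G|}\prod_{i\in C}(1-R^2_{i|G_i})^{-n'/2}.$$

**Lemma 7.** *We have $\bar w(\mathcal E)/(\Lambda(G)Z_0)\to\big(\rho(1)e^{\phi'(1)/\rho(1)}\big)^m\,\Psi_{I,y}(G)$.*

*Proof.* Factor out $\Lambda(G)$. With its core parents fixed, a core node $i$ has capacity

$$\mathbf 1[G_i\subseteq U]\ \psi_{|G_i|}(|U\cap N|),\qquad\psi_k(t)=\sum_l\gamma_{k+l}\binom tl d^{-l}.$$

By Lemma 4(i), we may instead give $i$ a time $t_i\in\{0,\dots,d\}$, with cumulative measure $\psi_{|G_i|}$. The node then accepts $U$ when $G_i\subseteq U$ and $|U\cap N|\ge t_i$. The measure of $t_i/d$ converges weakly to $d\phi^{(|G_i|)}$.

The rules are complete with $|U_I\cap N|\ge yd$ exactly when they are complete after each $t_j$, $j\in I$, is raised to at least $\lceil yd\rceil$. Make this change, and let $T_i$ be the largest time among $i$ and its ancestors in $G$. Node $i$ can now be activated exactly when at least $T_i$ noise nodes are active.

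Fix the times and eliminate the core. A noise node with parents $A\cup S$ accepts $U\subseteq N$ when $S\subseteq U$ and $|U|\ge T_i$ for all $i\in A$. Give this rule weight $s^{|A|}\bar w_v(A\cup S)$, where $0\le s\le1$, and let $Z_s$ be the total weight of complete rules. For $s=0$ this agrees with the earlier $Z_0$. The capacities are

$$h^s_v(U)=\sum_l\binom{k(U)}l\Big(\frac sd\Big)^lg_{v,l}(U),\qquad k(U)=|\{i:T_i\le|U|\}|.$$

Since $k(U)=0$ for $|U|<y_0d$, claim 1 of Lemma 6 gives

$$h_v^s=(1+O(\mu/d))\,g_{v,0},\qquad\partial_s\ln h_v^s(U)=\frac{k(U)}d\,\frac{g_{v,1}(U)}{g_{v,0}(U)}+O(\mu^2/d^2).$$

The family $(U_v)_{v\in N}$ is a function of the parent sets and the times. It thus ranges over $e^{O(dL)}$ families that do not depend on the data. Fix any sequence of noise data satisfying Lemma 6 for these families. By claims 2 and 4, Lemma 5 applies.

The quantity $s\,\partial_s\ln Z_s$ is the expected number of edges from core to noise. Computing it node by node with Lemma 4(ii), and then using claim 3, we obtain

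$$\partial_s\ln Z_s=\mathbb E\sum_{u\in N}(\partial_s\ln h_u^s)(U_u)=\sum_{i\in C}\mathbb E\Big[\frac{\phi'}\phi\Big(\frac{|U_v|}d\Big);\ |U_v|\ge T_i\Big]+o(1),$$

where $v$ is uniformly random. This is bounded uniformly in $s$ and the times. If $T_i/d\to\tau_i<1$, then by Lemma 5 the $i$th term tends to

$$\int_{\tau_i}^1\frac{\phi'\rho'}{\rho^2}+\frac{\phi'(1)}{\rho(1)}=\ln\frac{\rho(1)}{\rho(\tau_i)}+\frac{\phi'(1)}{\rho(1)},$$

because $\phi'=\rho$ wherever $\rho'\ne0$. Integration over $s$ gives

$$Z_1/Z_0\to\prod_{i\in C}\frac{\rho(1)e^{\phi'(1)/\rho(1)}}{\rho(\tau_i)}.$$

These ratios are uniformly bounded and converge along every such sequence of times. The measures $d\phi^{(k)}$ have no atom at 1. We may therefore integrate over the times, which yields the claim. ∎

### Restoring the Data

**Lemma 8.** *Whp $w(\mathcal E)\le d^{o(1)}\bar w(\mathcal E)$. If $G\in[G^*]$, then $w(\mathcal E)/\bar w(\mathcal E)\to1$.*

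*Proof.* Let $\bar P$ be the distribution on $\mathcal E$ proportional to $\bar w$, with expectation $\bar E$. It depends only on the noise data. We first show that every set $F$ of cross edges satisfies

$$\bar P(F\subseteq H)\le(B\mu/d)^{|F|}. \tag{12}$$

It suffices to gain a factor $B\mu/d$ on removing one edge $e$ from $F$. If $\lambda<\infty$, deleting $e$ from $H$ is injective, preserves $\mathcal E$, and multiplies $\bar w$ by at least $d/B$.

If $\lambda=\infty$, replace the tail of $e$ by a node of $U_C$ that is not yet a parent of its head. There are at least $yd-K$ choices. No node of $U_C$ descends from the head, so the new graph is acyclic and lies in $\mathcal E$. By (9), its flat weight is at least $\bar w(H)/(2\mu)$. Each graph arises in at most $K$ ways. This proves (12).

Let $a_v^*=\max_{f\in\mathcal F}\exp(\langle f,\zeta_v\rangle^2/2)$. By (11), whp $\max_va_v^*\le d$ and $\sum_va_v^*\le\mu dL^{1/4}$. By (10) and (12), the graphs with exactly $r$ cross edges contribute at most $(BL^{3/4})^r/r!$ to $w(\mathcal E)/\bar w(\mathcal E)$. Summing over $r$ proves the first claim, and shows that $r>L$ contributes $o(1)$. Thus, whp,

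$$\frac{w(\mathcal E)}{\bar w(\mathcal E)}=(1+o(1))\,\Xi_d+o(1),\qquad\Xi_t=\bar E\Big[\mathbf 1[r\le L]\prod_{e\text{ cross}}\frac{a_e\mathbf 1[a_e\le t]}\mu\Big].$$

Now let $G\in[G^*]$. The vectors $f_e$ at any one noise node $v$ are orthonormal. Indeed, for a core child $i$ of $v$, the vector $f_{i,G_i}$ represents the normalized error term of $i$ in the Gaussian model $G$. It is orthogonal to the other error terms and to all non-descendants of $i$. By acyclicity, the latter include the core parents of $v$.

Condition on noise data for which all $\langle e_u,e_v\rangle$, $u\neq v$, are $O(\sqrt{L/n})$. The variables $\langle f_e,\zeta_v\rangle$ are then standard Gaussian, with pairwise correlations $O(\sqrt{L/n})$. For up to $2L$ such variables, on the cube where each has absolute value at most $\sqrt{2L}$, the joint density equals the product density times

$$\exp\big(O(L^{7/2}/\sqrt n)\big)=1+o(1).$$

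Taking expectations over the core data, (11) gives $\mathbb E\,\Xi_d=1+o(1)$. Here we use $\bar Er=O(\sqrt L)$, which follows from (12). Truncating at $T$ loses a fraction $O(\ln L/L)$ per edge, so also $\mathbb E\,\Xi_T=1+o(1)$.

To bound $\mathbb E\,\Xi_T^2$, take independent $H,H'$ from $\bar P$. If $H$ has at most $L$ cross edges, then at most $2mL$ possible cross edges meet their noise endpoints. Suppose that $H'$ contains $r'$ of these. Bound each of these $r'$ factors by $T/\mu$, and apply the density comparison to all remaining factors. By (12),

$$\mathbb E\,\Xi_T^2\le(1+o(1))\,\bar E\big[\mathbf 1[r\le L](1+T/\mu)^{r'}\big]\le(1+o(1))(1+BT/d)^{2mL}=1+o(1).$$

Hence $\Xi_T\to1$. The difference $\Xi_d-\Xi_T$ is nonnegative with mean $o(1)$, so $\Xi_d\to1$. ∎

### Completing the Proof

We use standard properties of the maximized Gaussian likelihood on a fixed node set (Haughton 1988; Chickering 2002). It is constant on $[G^*]$. If the true law is not Markov to $G$, its ratio to the value at $G^*$ is whp exponentially small in $n$. Otherwise the ratio is bounded in probability, and by faithfulness either $G\in[G^*]$ or $|G|>|G^*|$.

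Thus $\Lambda$ is constant on $[G^*]$, and $\Lambda(G)/\Lambda(G^*)=O_p(1/d)$ elsewhere. By Lemmas 7 and 8, core graphs outside the class are negligible. Inside the class, $w(\mathcal E)$ is asymptotically $\Psi_{I,y}(G)$ times a factor that does not depend on $G$, $I$ or $y$. Normalizing by the events with $y=0$ gives the limit in (a). Taking the ratio for $y$ and $y'$ gives (b).

Finally, the sample covariances converge uniformly, and each regression in (2) has at most $K+1$ covariates. Uniformly over $S$, the component for $S$ therefore concentrates at its population value, which depends only on $S\cap C$. The claim about effects follows. ∎

## The Threshold and False Certainty

### The Threshold—Proof of Theorem 2

(a) If $0<\lambda\le\lambda_c$, then $\rho$ is constant, so

$$\Psi_{I,y}(G)=\Psi(G)=\phi(1)^{-m}\prod_i\phi^{(|G_i|)}(1).$$

Equivalent DAGs are connected by reversals of covered edges (Chickering 1995), and each reversal swaps two in-degrees. So this value is constant on $[G^*]$. Apply Theorem 1 and (3).

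If $\lambda=0$, expansion (10) still holds with $\chi=1$. Each cross edge at $v$ multiplies the weight by at most $B\kappa a_v^*/\sqrt n$. Fix the graphs on $C$ and on $N$. Relative to having no cross edges, all other choices together weigh at most

$$\prod_{v\in N}\big(1+B\kappa a_v^*/\sqrt n\big)^{2m}-1 .$$

This tends to zero, because $\sum_va_v^*=O_p(\mu d)$. The posterior thus splits asymptotically into a noise part and a core part. The likelihood properties above make the core part asymptotically uniform on $[G^*]$, and the claim about effects follows as before.

(b) For finite $\lambda>\lambda_c$, choose $x^*<y<1$. The origin has positive mass in (5), and $\rho(y)>\rho(0)$, so $\Psi_{C,y}<\Psi$. For $\lambda=\infty$, the function $\rho$ is strictly increasing, so $\Psi_{C,y}<\Psi_{C,y'}$ for $0<y'<y<1$. In both cases Theorem 1 gives $\limsup\mathbb E\,p(M_C\ge y\mid D)<1$, and (3) applies.

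(c) We compute $\Psi$ for chains of any length. A DAG equivalent to a chain has one source and two directed arms, with lengths $r+s=m-1$. Define

$$\ell(x)=\ln\frac{\rho(1)}{\rho(x)},\qquad\mathcal L_r(z)=\sum_k\binom rk\frac{z^k}{k!}.$$

We claim that integrating out an arm of length $r$, below a node with $\tau=t$, gives $\mathcal L_r(\ell(t))$. For the induction step, consider the first node of an arm of length $r+1$, and put $t'=\max\{t,x^*\}$. Its coordinates $x\le t'$ have mass $\phi'(t')=\rho(t')$ and leave $\ell$ unchanged. For $x>t'$ we have $d\phi'(x)/\rho(x)=-d\ell(x)$. The integral is therefore

$$\mathcal L_r(\ell(t))+\int_0^{\ell(t)}\mathcal L_r(z)\,dz=\mathcal L_{r+1}(\ell(t)).$$

At the source, $d\phi/\rho$ has mass $x^*$ on $[0,x^*]$, where $\ell$ is constant, and it is Lebesgue measure elsewhere. Hence

$$\Psi(G)=\int_0^1\mathcal L_r(\ell(x))\,\mathcal L_s(\ell(x))\,dx . \tag{13}$$

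For $m=3$, the fork exceeds each of the two chains by $\frac12\int_0^1\ell^2>0$. ∎

### False Certainty—Proof of Theorem 3

(a) The integral (5) factorizes over the components of the skeleton. Take a component with a cycle, having $m'$ nodes and $e\ge m'$ edges. Since $\phi=x^K$, halving all its coordinates multiplies the integral over any region by

$$\prod_i2^{-(K-|G_i|)+(K-1)}=2^{e-m'}\ge1.$$

The shells $2^{-t-1}<\max_ix_i\le2^{-t}$ thus make positive, nondecreasing contributions, so $\Psi=\infty$. By monotone convergence, $\Psi_{C,y'}\to\infty$ as $y'\to0$, while $\Psi_{C,y}$ is finite for $y>0$. Theorem 1(b) now gives $p(M_C\ge y\mid D)\to0$ for every $y>0$. Apply (3).

(b) Fix $G\in[G^*]$, and let $\mathbb Q$ be the probability measure obtained by normalizing the integrand in (5). Since $\rho$ is nondecreasing,

$$\mathbb Q(\tau_i\ge y)\le\frac{\Psi_{\{i\},y}(G)}{\Psi(G)}\le\mathbb E_{\mathbb Q}\frac{\rho(\tau_i)}{\rho(\max\{\tau_i,y\})}.$$

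By Theorem 1 and (3), $1-\alpha_i(\lambda)$ is the average of the middle term over uniform $y$ and $G\sim P_\lambda$. Write $\asymp$ for equality up to constants independent of $\lambda$. For large $\lambda$ we have $\rho(x)\asymp\lambda(1+\lambda x)^{K-1}$. It therefore suffices to show that, under $\mathbb Q$, the variable $\tau_i$ tends to zero if its component has a cycle, and that $1/\tau_i$ is tight otherwise. By factorization, we may assume that $G$ is connected.

Put

$$J=\lfloor\log_2\lambda\rfloor,\qquad\delta_j=\min\{J,\lfloor\log_2(1/\tau_j)\rfloor\},\qquad A_t=\{j:\delta_j\ge t\}.$$

Call a set *closed* if it contains all parents of its members, and also every node that has $K$ parents in the set. As $d\phi^{(K)}$ is an atom at zero, the possible sequences $A_1\supseteq\dots\supseteq A_J$ are exactly the nested sequences of closed sets.

Prescribing $\delta$ confines each $x_j$ to $[0,2^{-\delta_j}]$ or, only when $|G_j|<K$, to the upper half of that interval. Either set has mass $\asymp\lambda^K2^{-(K-|G_j|)\delta_j}$. Also $\rho(\tau_j)\asymp\lambda^K2^{-(K-1)\delta_j}$. The contribution of $\delta$ to $\Psi(G)$ is thus

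$$\asymp\prod_j2^{(|G_j|-1)\delta_j}=\prod_{t=1}^J2^{\operatorname{ex}(A_t)}, \tag{14}$$

where $\operatorname{ex}(A)$ is the number of edges inside $A$ minus $|A|$.

If the skeleton is a tree, every nonempty set has $\operatorname{ex}\le-1$. The vectors with $\max_j\delta_j=t$ then weigh at most $(t+1)^m2^{-t}$ in total, while $\delta=0$ weighs one. So $1/\tau_i$ is tight.

If the skeleton has a cycle, then $\operatorname{ex}(C)\ge0$. Adding an adjacent node never decreases $\operatorname{ex}$, so $C$ maximizes it. Divide (14) by $2^{J\operatorname{ex}(C)}$. Each occurrence of a maximizer now contributes a factor of one, and every other set contributes at most $1/2$.

Group the sequences by the collection of sets other than $C$ that occur in them. The number of groups is bounded. Suppose that a group's collection contains $k$ maximizers. Counting multiplicities shows that the group weighs at least a constant times $J^k$. For fixed $R$, its sequences with at most $R$ occurrences of $C$ weigh $O(J^{k-1})$. Since $\delta_i$ is at least the number of occurrences of $C$, we get $\mathbb Q(\delta_i\le R)=O(1/J)$. Hence $\tau_i\to0$.

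(c) As $\lambda\to\infty$, the function $\ell(x)$ converges to $(K-1)\ln(1/x)$ and is bounded by it. So (13) tends to $\mathbb E[\mathcal L_r(W)\mathcal L_s(W)]$, where $W$ is exponential with mean $K-1$. For the true chain this equals

$$\sum_k\binom{m-1}k(K-1)^k=K^{m-1}.$$

We have $\sum_r\mathcal L_r(W)z^r=(1-z)^{-1}e^{Wz/(1-z)}$. The total over the class is therefore the coefficient of $z^{m-1}$ in

$$\frac{\mathbb E\,e^{2Wz/(1-z)}}{(1-z)^2}=\frac1{(1-z)\,(1-(2K-1)z)},$$

which is $((2K-1)^m-1)/(2K-2)$. ∎

## Concluding Remarks

We determined when independent noise variables alter the Bayesian posterior of causal effects and ancestor relations. The distortion arises with a correctly specified model, strong faithful dependencies, exact computation and exact score equivalence. Its source is that equivalent core DAGs admit different total weights of acyclic extensions to the noise. A prior weight of $1/d$ per edge suffices to remove it.

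Our results are asymptotic, and we make no numerical claim for small $d$. For $\lambda=\infty$, we proved the statements about ancestry from the core as a whole. The effect posteriors and the ancestor probabilities of individual nodes were obtained for every finite $\lambda$, and then as $\lambda\to\infty$. Extending these to all $d\le n=o(d^2\ln d)$ under the uniform prior would require control of core nodes with $o(d)$ non-descendants, and remains open.
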